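# Denoising score matching is not minimax optimal under relaxed manifold assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakovlev and Puchkin bounded the error of denoising score matching with sparse ReLU networks when the data are a smooth image of a cube plus Gaussian noise in $\mathbb R^D$. We prove lower bounds that hold for every minimizer of the empirical risk. At a noise variance of order $\log n/D$, a network with $S$ weights has error $S/(Dn)$, up to a factor $n^{o(1)}$, even when there is no signal. Hence their exponent is exact for their estimate. When $D$ is a power of $n$, we construct one distribution on which all sufficiently wide architectures of subpolynomial depth miss the minimax rate by a power of $n$. For large $D$, the best rate of denoising score matching is exactly $n^{-1/2+o(1)}$, whereas the minimax rate is $n^{-1+o(1)}$. The gap disappears if the noise is removed.

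## 1 Introduction

A diffusion model corrupts the data with the Ornstein–Uhlenbeck process
$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad 0\le t\le T,$$
and samples by running it backwards until a stopping time $t_0$. This requires the score $s^*(\cdot,t)=\nabla\log\mathsf p_t^*$, where $\mathsf p^*_t$ is the density of $X_t$. The usual estimate of $s^*$ minimizes the denoising score matching loss (Vincent, 2011) over a class of neural networks.

Upper bounds for this estimate are known for smooth densities (Oko et al., 2023) and for data on a manifold (Tang and Yang, 2024; Azangulov et al., 2024). Yakovlev and Puchkin (2025) let the samples leave the manifold. In their model $Y_i=g^*(U_i)+\sigma_{\rm data}\xi_i$, where $g^*$ is a $\beta$-Hölder map on $[0,1]^d$. For networks with about $n^{d/(2\beta+d)}$ weights they obtained the rate $n^{-2\beta/(2\beta+d)}$, with a factor polynomial in $D$. Yakovlev et al. (2025) extended this rate to implicit score matching. Section 4 of Yakovlev and Puchkin (2025) raises the question of optimality for $D\gtrsim\log n$. We ask it about the method itself: can a sharper analysis, or a better architecture, give a faster rate?

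Existing results do not answer this question.

- Minimax lower bounds apply to all estimates at once, so they cannot reveal a defect of one of them.
- Precise analyses of the method cover parametric models, where it is asymptotically efficient (Chewi et al., 2025), fixed approximation families (Miyatake, 2026), and random features (George and Macris, 2026). They do not cover global minimizers over deep networks.
- Work on memorization describes when the empirical score collapses onto the sample (Biroli et al., 2024) and when a memorizing model has the smaller training loss (Buchanan et al., 2025). A small training loss does not imply a large error. In high dimension a network might memorize on a set of negligible probability.

**Our contribution.** We work in the model and with the class of scores of Yakovlev and Puchkin (2025), at a vanishing noise level $\sigma_{\rm data}^2\asymp\log n/D$.

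- We show that every empirical risk minimizer overfits, and we find the size of its error. In particular, the exponent $2\beta/(2\beta+d)$ cannot be improved for their estimate.
- For $D=n^\alpha$ and any $\alpha>0$, we construct a distribution on which small networks underfit and all larger ones overfit. The failure is simultaneous, so a data-driven choice of architecture does not help.
- We prove matching upper bounds. For $\alpha\ge\frac12\vee\frac\beta d$, the worst-case errors are as follows, up to $n^{o(1)}$.

| | $\sigma_{\rm data}=0$ | $\sigma_{\rm data}^2\sim2(e^{2t_0}-1)\log n/D$ |
|---|---|---|
| best estimate | $n^{-1}$ | $n^{-1}$ |
| denoising score matching, best admissible architecture | $n^{-1}$ | $n^{-1/2}$ |

Thus, in this regime, relaxing the manifold assumption leaves the minimax exponent unchanged but squares the sample size that the method needs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, and $\|\cdot\|_q$ for the $L^q$-norm. The standard Gaussian measure on $\mathbb R^D$ is $\gamma$. Positive constants $c,C$ depend only on parameters declared to be fixed. All statements are for sufficiently large $n$, and all $o(1)$ terms are uniform over the distributions and architectures considered.

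**Paper structure.** Section 2 contains definitions and Section 3 states the results. Section 4 discusses their scope. Section 5 outlines the two lower bounds, and the appendices give complete proofs.

## 2 Preliminaries and notations

**Denoising score matching.** Put $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Given $X_0=x$, the vector $X_t$ has law $\mathcal N(m_tx,\sigma_t^2I_D)$ and score $s_x(y,t)=-(y-m_tx)/\sigma_t^2$. The loss and the error of a candidate $s$ are
$$\ell(s,x)=\int_{t_0}^T\mathbb E\big[\|(s-s_x)(X_t,t)\|^2\mid X_0=x\big]\mathrm dt,\qquad \mathcal E(s)=\int_{t_0}^T\mathbb E\|(s-s^*)(X_t,t)\|^2\mathrm dt .$$
A *denoising score matching estimate* over a class $\mathcal S$ is any $\hat s\in\mathcal S$ with
$$\sum_{i=1}^n\ell(\hat s,Y_i)\le\inf_{s\in\mathcal S}\sum_{i=1}^n\ell(s,Y_i)+1 .$$
This includes all exact minimizers.

**Neural networks.** The class $\mathsf{NN}(L,w,S,B)$ consists of ReLU networks $\mathbb R^{D+1}\to\mathbb R^D$ with $L$ affine maps, hidden layers of width $w$, and at most $S$ non-zero weights and biases, each of magnitude at most $B$. Let $\operatorname{clip}$ be the projection onto the centered ball of radius 2. Following Yakovlev and Puchkin (2025, Definition 3.2), $\mathcal S(L,w,S,B)$ is the set of functions
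$$s(y,t)=\frac{-y+m_t\operatorname{clip}f(y,t)}{m_t^2\sigma^2+\sigma_t^2},\qquad f\in\mathsf{NN}(L,w,S,B),\quad\sigma\in[0,1).\tag{1}$$

**Hypercontractivity.** Let $P_\rho F(\xi)=\mathbb EF(\rho\xi+\sqrt{1-\rho^2}\,\eta)$ with $\eta\sim\gamma$. Nelson (1973) proved that, under $\gamma$,
$$\|P_\rho F\|_q\le\|F\|_p\qquad\text{if }1<p\le q\text{ and }\rho^2(q-1)\le p-1.\tag{2}$$
Apply this to $e^{F/p}$, use Jensen's inequality, and let $p\to\infty$. This gives the known exponential form
$$\mathbb Ee^{qP_\rho F}\le(\mathbb Ee^F)^q\qquad\text{if }q>0\text{ and }q\rho^2\le1.\tag{3}$$

## 3 Main results

Put $\tilde\sigma_t^2=m_t^2\sigma_{\rm data}^2+\sigma_t^2$, $\rho_t=m_t\sigma_{\rm data}/\tilde\sigma_t$ and $\rho=\rho_{t_0}=\max_{t\ge t_0}\rho_t$. We measure the noise by
$$\theta=\frac{D\rho^2}{2\log n}.$$

**Assumption 3.1.** *The numbers $d,\beta,H,A$ and $0<t_0<T$ are fixed. The observations are $Y_i=g^*(U_i)+\sigma_{\rm data}\xi_i$, $1\le i\le n$, where $U_i\sim{\rm Un}([0,1]^d)$ and $\xi_i\sim\gamma$ are independent. Every coordinate of $g^*$ lies in the $\beta$-Hölder ball of radius $H$, and $\sup_u\|g^*(u)\|\le1$. Moreover, $\log^4n\le D\le n^A$ and $\theta\le2$.*

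Apart from its last sentence, this is the model of Yakovlev and Puchkin. Under it, $\sigma^2_{\rm data}\sim2\theta(e^{2t_0}-1)\log n/D$. To first order, $D\rho^2/2$ is the information that $X_{t_0}$ carries about $\xi$. Thus $\theta=1$ means that $t_0$ is the collapse time of Biroli et al. (2024).

**Definition 3.2.** *Fix any sequence $\Gamma=n^{o(1)}$ with $\Gamma\ge e^{\sqrt{\log n}}$. The capacity of an architecture $(L,w,S,B)$ is $N=(S/D)\wedge n$. The architecture is admissible if*
$$2\le L\le\Gamma,\qquad 1\le B\le e^\Gamma,\qquad w\ge N/\Gamma .$$

The capacity is roughly the number of samples the network can store. There is no upper bound on $S$ or $w$. If $w\le D$, the network has at most $3LwD$ parameters, so we may assume $S\le 3LwD$. Hence, after tripling $\Gamma$, the width condition is automatic when $w\le D$, and for all widths when $D\ge n$.

### 3.1 Overfitting of the estimate

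Let $s^\circ(y,t)=-y/\tilde\sigma_t^2$ be the score of pure noise.

**Theorem 3.3.** *Grant Assumption 3.1 with $\theta\in[1,2]$, and fix $\varepsilon\in(0,1)$. With probability at least $1-C/\sqrt{\log n}$, the following holds for all admissible architectures with $N\ge n^\varepsilon(1+n\mathcal E(s^\circ))$. Every denoising score matching estimate over $\mathcal S(L,w,S,B)$ satisfies*
$$\mathcal E(\hat s)\ge N\,n^{-\theta-\varepsilon}.$$

The proof is in Appendix B. For $g^*=0$ we have $\mathcal E(s^\circ)=0$. If also $\theta=1$ and $n^\varepsilon\le S/D\le n$, Theorem 3.7 below shows that the bound is sharp. Together the two theorems give the next statement.

**Corollary 3.4.** *Let $\log^4n\le D=n^{o(1)}$, $g^*=0$ and $\theta=1$. Take an architecture of the orders prescribed by Yakovlev and Puchkin (2025, Theorem 3.4), that is, $L,\log B=n^{o(1)}$ and $w,S=n^{d/(2\beta+d)+o(1)}$. With probability tending to one, every denoising score matching estimate satisfies*
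$$\mathcal E(\hat s)=n^{-\frac{2\beta}{2\beta+d}+o(1)}.$$

### 3.2 A distribution on which all architectures fail

In Corollary 3.4 a smaller network would have done better. This remedy is not available when $D$ is a power of $n$.

**Theorem 3.5.** *Fix $\alpha,\varepsilon>0$ and $\theta\in[1,2]$. Let $D=\lceil n^\alpha\rceil$ and*
$$\kappa=\min\Big\{\frac\theta2,\ \alpha,\ \frac{(\theta+2\alpha)d}{2d+4\beta}\Big\}.$$
*There is an infinitely differentiable generator $g^*$, depending on $n$ and satisfying Assumption 3.1, with the following property. With probability at least $1-C/\sqrt{\log n}$, every denoising score matching estimate over every admissible architecture satisfies*
$$\mathcal E(\hat s)\ge n^{\kappa-\theta-\varepsilon}.$$

The proof is in Appendix C. For $\theta=1$ and small $\varepsilon$, the bound exceeds $1/n$ by a power of $n$ for every $\alpha>0$. It equals $n^{-1/2-\varepsilon}$ once $\alpha\ge\frac12\vee\frac\beta d$, even for a curve of arbitrarily high smoothness. For large $\alpha$ it equals $n^{-\theta/2-\varepsilon}$, so a polynomial gap persists for all $1\le\theta<2$.

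### 3.3 Matching upper bounds

The estimation problem itself is nearly parametric.

**Theorem 3.6.** *There is an estimate $\tilde s$, not depending on $g^*$ or $\sigma_{\rm data}$, such that $\mathbb E\,\mathcal E(\tilde s)\le n^{-1+o(1)}$ under Assumption 3.1. Conversely, for each $\sigma_{\rm data}$ allowed there and each estimate, some generator makes the error at least $c/n$ with probability at least $1/4$.*

The proof is in Appendix D. The estimate matches $O(\log n/\log\log n)$ moment tensors. The idea of controlling Gaussian mixtures through projected moments is taken from Wu and Yang (2020) and Doss et al. (2023).

**Theorem 3.7.** *Grant Assumption 3.1.*

*(i) Fix an admissible architecture with $S\le n^2D$. With probability at least $1-C/\log n$, every denoising score matching estimate over $\mathcal S=\mathcal S(L,w,S,B)$ satisfies*
$$\mathcal E(\hat s)\le n^{o(1)}\Big(\inf_{s\in\mathcal S}\mathcal E(s)+\frac{1+\sigma_{\rm data}^2S}n\Big).$$

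*(ii) For each $k\le n$ there is an admissible architecture with $S\le kD\log^Cn$ such that $\inf_{\mathcal S}\mathcal E\le C/k$ for all $g^*$ and $\sigma_{\rm data}$.*

The proof is in Appendix E. The choice $k=\lceil\sqrt n\rceil$ gives the rate $n^{-1/2+o(1)}$. If $\sigma_{\rm data}=0$, the choice $k=n$ gives $n^{-1+o(1)}$. This completes the table in the introduction. In the present regime, part (i) replaces the stochastic term ${\rm poly}(D)\,S/n$ of Yakovlev and Puchkin by $(1+\sigma_{\rm data}^2S)/n$.

## 4 A note on the scope of the lower bounds

Our lower bounds concern minimization of the empirical risk under constraints on sparsity and weight magnitude. They say nothing about penalized estimates or about gradient descent stopped early. The estimate in Theorem 3.6 is a statistical benchmark, and we do not claim that it is efficiently computable.

Three cases remain open. We do not know whether $\kappa$ is sharp outside the range covered by the table. Our entropy bounds do not handle depth polynomial in $n$. Finally, the argument gives nothing for $\theta\gg1$, where a sample can be memorized on a set of probability far below $1/n$.

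## 5 Proof sketches of main results

### 5.1 Proof sketch of Theorem 3.3

Like other lower bounds for empirical risk minimization (Birgé and Massart, 1993; Kur and Rakhlin, 2021), the proof compares accurate candidates with a competitor that fits the noise.

**Step 1: a competitor.** One neuron aimed at one sample uses about $2D$ weights and lowers the total loss by $c/\log^2n$. The estimate must therefore gain $Nn^{-o(1)}$ over $s^*$.

**Step 2: a gain forces a large empirical error.** By (3), a class of entropy $\Lambda$ behaves like one of entropy $\rho^2\Lambda$. Here $\rho^2\Lambda=Nn^{o(1)}$, so $\hat s$ must differ from $s^*$ near the sample.

**Step 3: the error cannot be hidden.** By (2), a network can be unusually large near only $Nn^{o(1)}$ samples. Their likelihood ratios are nearly orthogonal and typically at most $n^{\theta+o(1)}$. This transfers the error to the population.

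### 5.2 Proof sketch of Theorem 3.5

We use a generator with $k\asymp n^\kappa$ bumps in random directions. Its covariance matrix carries about $kD$ bits, so networks of capacity well below $k$ cannot approximate its score. The signal is also weak enough for Theorem 3.3 to apply to all remaining networks.

## Appendix A. Properties of the excess loss

Throughout the appendices, $\lambda=\log n$. Assumption 3.1 gives $\rho^2\asymp\sigma^2_{\rm data}\le C\lambda/D\le C\lambda^{-3}$. For a candidate $s$, put $\Delta=s-s^*$ and
$$A_s(x)=\int_{t_0}^T\mathbb E[\|\Delta\|^2\mid X_0=x]\,\mathrm dt,\qquad G_s(x)=\int_{t_0}^T\mathbb E[\langle\Delta,s_x-s^*\rangle\mid X_0=x]\,\mathrm dt,$$
where all functions are evaluated at $(X_t,t)$. The excess loss is
$$\ell_s(x):=\ell(s,x)-\ell(s^*,x)=A_s(x)-2G_s(x).$$

The difference $s^*-s^\circ$ is $m_t/\tilde\sigma_t^2$ times the posterior mean of $g^*(U)$. Hence
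$$\|s^*-s^\circ\|\le C,\qquad (s_x-s^\circ)(y,t)=(m_tx-\rho_t^2y)/\sigma_t^2.\tag{4}$$

Let $\Omega$ be the event that $|\|\xi_i\|^2-D|$ and $|\langle\xi_i,\xi_j\rangle|$ are at most $C\sqrt{D\lambda}$ for all $i\ne j$. Bernstein's inequality gives $\mathbb P(\Omega)\ge1-1/n$. On $\Omega$ we have $\|Y_i\|^2\le C\lambda$, so (4) and the Cauchy–Schwarz inequality yield
$$G_s(Y_i)^2\le C\lambda A_s(Y_i)\qquad\text{for all }s\text{ and }i.\tag{5}$$

If $s$ has the form (1), then $\Delta(y,t)=a_ty+O(1)$, where $|a_t|\asymp|\sigma^2-\sigma_{\rm data}^2|$ uniformly in $t$. Thus $A_s(x)\ge cD|\sigma^2-\sigma^2_{\rm data}|^2-C$ for every $x$, and
$$\|\Delta(y,t)\|^2\le C\big(1+\inf_xA_s(x)\big)\big(1+\|y\|^2/D\big).\tag{6}$$

**Lemma A.1.** *Let $1\le S\le n^2D$. There is a deterministic set $\mathcal F_S$ of functions of the form (1), with $\log|\mathcal F_S|\le CS\Gamma^2$, having the following property. For each $s$ in an admissible class with at most $S$ weights, some $s'\in\mathcal F_S$ satisfies $|\mathcal E(s)-\mathcal E(s')|\le n^{-3}$ and, on $\Omega$, $\sum_i|\ell_s(Y_i)-\ell_{s'}(Y_i)|\le1$. The set does not depend on $g^*$.*

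*Proof.* We round the weights, as in Schmidt-Hieber (2020, Lemma 5). After deleting unused neurons, all hidden widths are at most $S$. There are then at most $e^{CS\Gamma}$ choices of depth and sparsity pattern. Changing $\sigma$ and all non-zero weights by at most $\delta$ changes $s(y,t)$ by at most $\delta e^{C\Gamma^2}(1+\|y\|)$. A grid of mesh $e^{-C'\Gamma^2}$ therefore gives $\|s-s'\|\le(nD)^{-4}(1+\|y\|)$. All scores involved are bounded by $C(1+\|y\|+\|x\|)$, and both inequalities follow. ∎

Now let $s$ be any continuous function with at most linear growth in $y$. The reversed process $\bar X_u=X_{T-u}$ satisfies
$$\mathrm d\bar X_u=(\bar X_u+2s^*)\,\mathrm du+\sqrt2\,\mathrm dB_u$$
(Haussmann and Pardoux, 1986). Integrating over $0\le u\le T-t_0$, define
$$V=\int\|\Delta\|^2\mathrm du,\qquad\mathcal M=\int\big\langle\Delta,\ \mathrm d\bar X_u-(\bar X_u+2s^*)\,\mathrm du\big\rangle .$$
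The martingale $\mathcal M$ has quadratic variation $2V$. Hence $\mathbb E\mathcal M=0$, $\mathbb E\mathcal M^2=2\mathcal E(s)$ and $\mathbb Ee^{\mathcal M-V}\le1$.

Given $X_0=x$, the reversed equation holds with $s_x$ in place of $s^*$. Therefore $\mathbb E[\mathcal M\mid X_0]=2G_s(X_0)$ and $\ell_s(X_0)=\mathbb E[V-\mathcal M\mid X_0]$. This identity underlies the variational bounds of Song et al. (2021) and Huang et al. (2021). It shows that, for every fixed index set $I$,
$$\mathbb E\Big|\sum_{i\in I}\ell_s(Y_i)\Big|\le n\mathcal E(s)+\sqrt{2n\mathcal E(s)}\le2\big(1+n\mathcal E(s)\big).\tag{7}$$

Put $\Psi_s(y)=\mathbb E[V-\mathcal M\mid X_{t_0}=y]$, $\phi_s=e^{-\Psi_s/2}$ and $h_s^2=2-2\,\mathbb E\phi_s(X_{t_0})$. Jensen's inequality gives $\mathbb E\phi_s^2(X_{t_0})\le1$, so
$$0\le\mathbb E\big(\phi_s(X_{t_0})-1\big)^2\le h_s^2.\tag{8}$$
The next lemma combines the classical Hellinger affinity argument (see Wong and Shen, 1995) with hypercontractivity.

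**Lemma A.2.** *Let $\mathcal F$ be a deterministic family of at most $e^\Lambda$ such functions, where $\Lambda\ge\lambda$. With probability at least $1-C/\lambda$,*
$$nh_s^2\le2\sum_{i=1}^n\ell_s(Y_i)+C(\lambda+\rho^2\Lambda)\qquad\text{for all }s\in\mathcal F.$$

*Proof.* Write $\mathsf p=\mathsf p^*_{t_0}$. Let $\mathsf q_i$ be the density of $\mathcal N(m_{t_0}g^*(U_i),\tilde\sigma_{t_0}^2I_D)$, and put
$$\bar{\mathsf q}=\frac1n\sum_i\mathsf q_i,\qquad\chi^2=\int\frac{(\bar{\mathsf q}-\mathsf p)^2}{\mathsf p}.$$
Since $\mathbb E\mathsf q_i=\mathsf p$, convexity gives
$$n\,\mathbb E\chi^2\le\mathbb E\int\mathsf q_1^2/\mathsf p\le\mathbb E\int\mathsf q_1^2/\mathsf q_2\le e^{4/\sigma_{t_0}^2}.$$
Hence $n\chi^2\le\lambda$ with probability at least $1-C/\lambda$.

By the Markov property, $\ell_s(Y_i)=P_\rho F_i(\xi_i)$ almost surely, where $F_i(z)=\Psi_s(m_{t_0}g^*(U_i)+\tilde\sigma_{t_0}z)$. Take $q=\rho^{-2}\wedge\Lambda$. Then (3) gives
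$$\mathbb E\Big[e^{-\frac q2\sum_i\ell_s(Y_i)}\Bigm|U_1,\dots,U_n\Big]\le\prod_i\Big(\int\phi_s\mathsf q_i\Big)^q\le\exp\Big\{qn\int(\phi_s-1)\bar{\mathsf q}\Big\}.$$
By (8), the last integral is at most $-h_s^2/2+h_s\chi\le\chi^2-h_s^2/4$. Markov's inequality and a union bound show that, outside an event of probability $e^{-\Lambda}$,
$$nh_s^2\le2\sum_i\ell_s(Y_i)+4n\chi^2+8\Lambda/q\qquad\text{for all }s\in\mathcal F.$$
Finally, $\Lambda/q\le1+\rho^2\Lambda$. ∎

## Appendix B. Proof of Theorem 3.3

Group the architectures into levels $\bar N/\Gamma<N\le\bar N$, where $\bar N\in\{n,n/\Gamma,n/\Gamma^2,\dots\}$. At most $\sqrt\lambda+1$ levels are relevant, so it suffices to treat one level with failure probability $C/\lambda$. We may assume that $\bar N\ge n^\varepsilon(1+n\mathcal E(s^\circ))$. Put
$$J=\lfloor\bar N\Gamma^{-3}\rfloor,\qquad r=\bar Nn^{-\theta-\varepsilon}.$$
Then
$$\lambda^3(1+n\mathcal E(s^\circ))\le J\le n\lambda^{-4},\qquad n^{-2}\le r\le1.\tag{9}$$

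If $\bar N<n$, let $\mathcal F$ consist of those $s\in\mathcal F_{\bar ND}$ with $\mathcal E(s)\le2r$. In this case $\log|\mathcal F|\le\Lambda:=C\bar ND\Gamma^2$, and $\rho^2\Lambda=\bar Nn^{o(1)}$. If $\bar N=n$, let $\mathcal F$ consist of all functions (1) with $\mathcal E(s)\le2r$.

**Step 1: a competitor.** Let $u_i=\xi_i/\|\xi_i\|$ and
$$b(t)=\sqrt{2\lambda}\,\big(\tilde\sigma_{t_0}+(t-t_0)/\sigma_{t_0}\big).$$
Since $\mathrm d\tilde\sigma_t/\mathrm dt\le1/\sigma_{t_0}$, we have $b(t)\ge\sqrt{2\lambda}\,\tilde\sigma_t$ on $[t_0,T]$. Define
$$f_i(y,t)=\lambda^{-2}\big(\langle u_i,y\rangle-b(t)\big)_+u_i,\qquad f=\sum_{i\le J}f_i,\qquad\bar s=s^\circ+c_t\operatorname{clip}f,\qquad c_t=\frac{m_t}{\tilde\sigma_t^2}.$$
Place the factor $\lambda^{-2}$ in the first layer, and copy the $J$ activations through the other hidden layers. This network has width $J\le w$ and at most $J(2D+L)\le S$ non-zero weights, all of magnitude at most 1. So $\bar s$ belongs to every class of the level. We claim that, with probability at least $1-C/\lambda$,
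$$\sum_{j=1}^n\ell_{\bar s}(Y_j)\le-cJ\lambda^{-2}.\tag{10}$$

Suppose first that $X_t$ starts from $Y_j$ with $j\neq i$, or from a fresh sample. Then
$$\langle u_i,X_t\rangle=m_t\langle u_i,g^*(U)\rangle+\tilde\sigma_t\zeta,$$
where $\zeta\sim\mathcal N(0,1)$ is independent of the first term. That term is at most 1. It is at most $C\sqrt{\lambda/D}\le C\lambda^{-3/2}$ outside an event of probability $n^{-3}$. Since $\mathbb E(\zeta-x)_+\le x^{-2}e^{-x^2/2}$ for $x>0$, we obtain
$$\mathbb E\|f_i(X_t,t)\|\le C/(n\lambda^3).\tag{11}$$
Here and in the rest of this step, $\mathbb E$ includes the randomness of the sample.

As $\|\operatorname{clip}f\|^2\le2\|f\|$, (9) and (11) give $n\,\mathbb E\,\mathcal E(\bar s)\le CJ\lambda^{-3}$. The function $\bar s$ is independent of the samples with $j>J$. Hence (7) yields
$$\mathbb E\Big|\sum_{j>J}\ell_{\bar s}(Y_j)\Big|+\mathbb E\Big|\sum_{j\le J}\ell_{s^\circ}(Y_j)\Big|\le CJ\lambda^{-3}.\tag{12}$$

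Now let $j\le J$, start $X_t$ from $Y_j$, and put $e_j=\operatorname{clip}f-f_j$. By (4), the difference $\ell(\bar s,Y_j)-\ell(s^\circ,Y_j)$ is the time integral of the conditional expectation of
$$c_t^2\|f_j+e_j\|^2-2c_t\langle e_j,s_{Y_j}-s^\circ\rangle+\frac{2c_t\rho_t^2}{\sigma_t^2}\langle f_j,X_t\rangle-\frac{2c_tm_t}{\sigma_t^2}\langle f_j,Y_j\rangle.\tag{13}$$

We have $|\langle u_j,X_t\rangle|\le1+\sigma_{\rm data}\|\xi_j\|+|\zeta'|$ with $\zeta'$ standard normal. This implies
$$\mathbb E\|f_j\|^2\le C\lambda^{-3},\qquad\mathbb E|\langle f_j,X_t\rangle|\le C\lambda^{-1},\qquad\mathbb E(\|f_j\|-2)_+^2\le n^{-10}.$$
The map $\operatorname{clip}$ is 1-Lipschitz and its range has diameter 4. So (9) and (11) give
$$\mathbb E\|e_j\|^2\le8\,\mathbb E\|f-f_j\|+2n^{-10}\le C\lambda^{-7}.$$
Also $\mathbb E\|s_{Y_j}-s^\circ\|^2\le C\lambda$. Thus each of the first three terms in (13) has expected absolute value at most $C\lambda^{-3}$.

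For the last term we work on $\Omega$. There $\langle u_j,Y_j\rangle\ge\sigma_{\rm data}\sqrt D-C\ge c\sqrt\lambda$, so this term is never positive. Moreover,
$$m_{t_0}\sigma_{\rm data}\sqrt D=\tilde\sigma_{t_0}\sqrt{2\theta\lambda}\ge b(t_0).$$
For $t\le t_0+\lambda^{-1/2}$, the variable $\langle u_j,X_t\rangle-b(t)$ is therefore conditionally Gaussian with mean at least $-C$ and variance $\sigma_t^2$. Its positive part has conditional mean at least $c$. So the last term of (13) contributes at most $-c\lambda^{-2}$.

Summing over $j\le J$ and applying Markov's inequality to the other terms and to (12) proves (10).

**Step 2: a gain forces a large empirical error.** Put $\tau=n^{\varepsilon^2/200}$. We claim that, with probability at least $1-C/\lambda$,
$$-\sum_i\ell_s(Y_i)\le2\sum_iG_s(Y_i)\le\tau\sum_iA_s(Y_i)+\frac{\bar Nn^{o(1)}}\tau\qquad\text{for all }s\in\mathcal F.\tag{14}$$
For $\bar N=n$ this follows from (5). For $\bar N<n$, apply Lemma A.2 to the functions $s^*+\tau(s-s^*)$, $s\in\mathcal F$. Their excess losses equal $\tau^2A_s-2\tau G_s$, and the left-hand side in the lemma is non-negative.

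**Step 3: the error cannot be hidden.** We show that, with probability at least $1-2/n$,
$$\sum_iA_s(Y_i)\le\bar Nn^{-\varepsilon^2/100}\qquad\text{for all }s\in\mathcal F.\tag{15}$$

*Removing the signal.* For $s\in\mathcal F$, put
$$\varphi_t(z)=1\wedge\|\Delta(\tilde\sigma_tz,t)\|^2,\qquad a_s(\xi)=\int_{t_0}^TP_{\rho_t}\varphi_t(\xi)\,\mathrm dt .$$
Let $W$ be Gaussian with covariance at least $I_D/2$, let $\|x\|\le C$, and let $0\le\varphi\le1$. The log-likelihood ratio of $W+x$ and $W$ is Gaussian with bounded mean and variance. Splitting at the level $C\sqrt\lambda$ gives
$$\mathbb E\varphi(W+x)\le e^{C\sqrt\lambda}\,\mathbb E\varphi(W)+n^{-10}.$$

By (6), $\|\Delta\|\le C$ when $\|y\|\le2\sqrt D$. On $\Omega$, the complementary region contributes at most $Ce^{-cD}$ to $A_s(Y_i)$. Apply the last display with $x=\pm m_tg^*(U)/\tilde\sigma_t$. We obtain
$$A_s(Y_i)\le n^{o(1)}a_s(\xi_i)+Cn^{-10}\ \text{ on }\Omega,\qquad\int_{t_0}^T\!\!\int\varphi_t\,\mathrm d\gamma\,\mathrm dt\le r',\tag{16}$$
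where $r\le r'=rn^{o(1)}$.

*Few samples are heavy.* Let $\bar N<n$. Take $p=1+1/\lambda$ and $q=1/(\lambda\rho^2)\ge\lambda^2/4$. By (2), (16) and $r'\ge n^{-2}$,
$$\|a_s\|_q\le\int_{t_0}^T\Big(\int\varphi_t\,\mathrm d\gamma\Big)^{1/p}\mathrm dt\le C(r')^{1/p}\le C_1r'.$$
Call $i$ *heavy* if $a_s(\xi_i)>eC_1r'$. This happens with probability at most $e^{-q}$. The probability of at least $M=\lceil4\Lambda/q\rceil$ heavy indices is at most $(ne^{-q})^M\le e^{-2\Lambda}$.

Outside an event of probability $e^{-\Lambda}$, every $s\in\mathcal F$ therefore has a set $I$ of heavy indices with $|I|\le\bar Nn^{o(1)}$. The other indices satisfy
$$\sum_{i\notin I}a_s(\xi_i)\le Cnr'\le\bar Nn^{-\varepsilon+o(1)}.\tag{17}$$
If $\bar N=n$, the same bounds hold with $I=\{1,\dots,n\}$.

*Heavy samples contribute little.* Work on $\Omega$ and fix $t$. Let $R_i$ be the density of $Z_i=\rho_t\xi_i+\sqrt{1-\rho_t^2}\,\eta$ with respect to $\gamma$, given $\xi_i$. Then
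$$\log R_i(Z_i)=-\frac D2\log(1-\rho_t^2)+\frac{\rho_t^2}2\big(\|\xi_i\|^2-\|\eta\|^2\big)+\rho_t\sqrt{1-\rho_t^2}\,\langle\xi_i,\eta\rangle .$$
The first term is at most $\theta\lambda+o(1)$. The second is $o(1)$ outside an event of probability $1/n$. The third is centered Gaussian with variance at most $5\lambda$. Thus, for $K=n^{\theta+\varepsilon/2}$,
$$\int R_i\mathbb 1(R_i>K)\,\mathrm d\gamma\le2n^{-\varepsilon^2/90}.$$

For $i\ne j$, Gaussian integration gives
$$\int R_iR_j\,\mathrm d\gamma=(1-\rho_t^4)^{-D/2}\exp\frac{2\rho_t^2\langle\xi_i,\xi_j\rangle-\rho_t^4(\|\xi_i\|^2+\|\xi_j\|^2)}{2(1-\rho_t^4)}\le2,$$
because $D\rho^4$ and $\rho^2\sqrt{D\lambda}$ tend to zero. Since $|I|\le n\le K$, it follows that
$$\Big\|\sum_{i\in I}R_i\mathbb 1(R_i\le K)\Big\|_2^2\le|I|K+2|I|^2\le3|I|K.$$

Now $P_{\rho_t}\varphi_t(\xi_i)=\int\varphi_tR_i\,\mathrm d\gamma$ and $\varphi_t^2\le\varphi_t$. The Cauchy–Schwarz inequality and (16) give
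$$\sum_{i\in I}a_s(\xi_i)\le C\sqrt{r'|I|K}+C|I|n^{-\varepsilon^2/90}\le\bar Nn^{o(1)}\big(n^{-\varepsilon/4}+n^{-\varepsilon^2/90}\big).$$
Together with (16) and (17), this proves (15).

**Step 4: conclusion.** By (14) and (15), every $s\in\mathcal F$ satisfies
$$\sum_i\ell_s(Y_i)\ge-\bar Nn^{-\varepsilon^2/200+o(1)}.$$
Suppose that an estimate $\hat s$ of this level has $\mathcal E(\hat s)\le r$. By Lemma A.1 and (10), some $s\in\mathcal F$ satisfies
$$\sum_i\ell_s(Y_i)\le2-cJ\lambda^{-2}\le-\bar Nn^{-o(1)}.$$
(For $\bar N=n$, take $s=\hat s$.) This is a contradiction. Hence $\mathcal E(\hat s)>r\ge Nn^{-\theta-\varepsilon}$. ∎

## Appendix C. Proof of Theorem 3.5

For a generator $g$, write $\mathcal E_g$ for the corresponding error and $\Sigma_g=\mathbb E\,g(U)g(U)^\top$. We use the de Bruijn identity: if $\mathsf p_t$ and $\mathsf p_t'$ are marginals of two Ornstein–Uhlenbeck processes, then $-\frac{\mathrm d}{\mathrm dt}{\rm KL}(\mathsf p_t\|\mathsf p_t')$ is their relative Fisher information. Consequently,
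$$\int_{t_0}^T\!\!\int\|\nabla\log\mathsf p_t-\nabla\log\mathsf p'_t\|^2\,\mathsf p_t\,\mathrm dy\,\mathrm dt\le{\rm KL}(\mathsf p_{t_0}\|\mathsf p'_{t_0})\le\chi^2(\mathsf p_{t_0}\|\mathsf p'_{t_0}).\tag{18}$$

**Lemma C.1.** *Suppose that each of two generators $g,g'$ vanishes on at least half of the cube. Then, at a common noise level, every $s$ satisfies*
$$\mathcal E_g(s)+\mathcal E_{g'}(s)\ge c\|\Sigma_g-\Sigma_{g'}\|^2.$$

*Proof.* Fix $t$. Let $Z,Z'$ be the densities of $X_t/\tilde\sigma_t$ with respect to $\gamma$ under the two generators. Both are at least $1/2$ and have bounded $L^4(\gamma)$-norms. The sum of the two errors at time $t$ is thus at least $c\delta^2$, where $\delta=\|\nabla\log(Z/Z')\|_2$.

Put $\mu=\int\log(Z/Z')\,\mathrm d\gamma$, so that $|\mu|\le\log2$. The Gaussian Poincaré inequality gives $\|\log Z-\log(e^\mu Z')\|_2\le\delta$. Using $|x-y|\le(x+y)|\log x-\log y|$ and Hölder's inequality, we get $\|Z-e^\mu Z'\|_{4/3}\le C\delta$. Integration gives $|1-e^\mu|\le C\delta$, and hence $\|Z-Z'\|_{4/3}\le C\delta$.

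Let $E=\Sigma_g-\Sigma_{g'}$ and $Q(z)=z^\top Ez-\operatorname{tr}E$. Then $\|Q\|_4\le C\|E\|$ and
$$\int Q(Z-Z')\,\mathrm d\gamma=(m_t/\tilde\sigma_t)^2\|E\|^2.$$
Therefore $\|E\|\le C\delta$. It remains to integrate over $t$. ∎

**Step 1: a random generator.** Fix $0<\delta<(\varepsilon\wedge\kappa\wedge1)/4$. Choose an integer $q$ such that $k=q^d\asymp n^\kappa$ and $k\le D/4$. Define $a>0$ by
$$a^4/k=n^{\kappa-\theta-3\delta}.$$

Split $D=D_1+D_2$ with $D_1=\lceil D/2\rceil$. Let $o_1,\dots,o_k$ be vectors of the orthonormal cosine basis of $\mathbb R^{D_1}$. Their entries are $O(D^{-1/2})$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $\{\pm D_2^{-1/2}\}^{D_2}$, and put $v_i=(o_i,\omega_i)/\sqrt2$.

Take a non-zero smooth function $\psi$ supported in $(0,1/2)^d$ with $|\psi|\le1$ and $\int\psi=0$. Enumerate $\{0,\dots,q-1\}^d$ as $\mathbf j_1,\dots,\mathbf j_k$, and set
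$$g_\omega(u)=a\sum_{i=1}^k\psi(qu-\mathbf j_i)\,v_i,\qquad\text{so that}\qquad\Sigma_{g_\omega}=\frac{a^2\int\psi^2}k\sum_{i=1}^kv_iv_i^\top .$$

The bumps have disjoint supports. Hence $\|g_\omega\|\le a$, and each coordinate has Hölder norm at most $CaD^{-1/2}k^{\beta/d}$. The fourth powers of these two bounds are of order
$$n^{2\kappa-\theta-3\delta}\qquad\text{and}\qquad n^{\kappa(2+4\beta/d)-\theta-2\alpha-3\delta}.$$
Both tend to zero by the definition of $\kappa$. So $g_\omega$ satisfies Assumption 3.1.

**Step 2: the signal is weak.** Let $X,X'$ be independent copies of $g_\omega(U)$. They are centered, so (18) gives
$$\mathcal E_{g_\omega}(s^\circ)\le\mathbb E\exp\big\{m_{t_0}^2\langle X,X'\rangle/\tilde\sigma_{t_0}^2\big\}-1\le C\,\mathbb E\langle X,X'\rangle^2=C\|\Sigma_{g_\omega}\|^2.$$
For $i\ne j$ we have $\mathbb E_\omega\langle v_i,v_j\rangle^2=1/(4D_2)$. Hence $\mathbb E_\omega\|\Sigma_{g_\omega}\|^2\le2a^4/k$. With probability at least $1/2$ over $\omega$,
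$$n\,\mathcal E_{g_\omega}(s^\circ)\le Cn^{\kappa-3\delta}.\tag{19}$$

**Step 3: small networks underfit.** Suppose that $\omega$ and $\omega'$ differ in more than $kD_2/4$ entries. The off-diagonal block of $\Sigma_{g_\omega}-\Sigma_{g_{\omega'}}$ shows that
$$\|\Sigma_{g_\omega}-\Sigma_{g_{\omega'}}\|^2\ge\frac{ca^4}{k^2}\sum_i\|\omega_i-\omega_i'\|^2\ge\frac{ca^4}k .$$
Let $c_1$ be small and fix $s$. By Lemma C.1, the set $\{\omega:\mathcal E_{g_\omega}(s)\le2c_1a^4/k\}$ lies in a Hamming ball of radius $kD_2/4$. By Hoeffding's inequality, its probability is at most $e^{-kD_2/8}$.

Let $S_1=Dn^{\kappa-\delta}$. Then $\log|\mathcal F_{S_1}|=o(kD)$. By a union bound, some $\omega$ satisfies (19) and has $\mathcal E_{g_\omega}(s)>2c_1a^4/k$ for all $s\in\mathcal F_{S_1}$. Take $g^*=g_\omega$. By Lemma A.1, every element of every admissible class with $S\le S_1$ has error at least $c_1n^{\kappa-\theta-3\delta}$.

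**Step 4: the other networks overfit.** If $S>S_1$, then (19) gives $N\ge n^{\kappa-\delta}\ge n^\delta(1+n\mathcal E(s^\circ))$. Theorem 3.3 gives $\mathcal E(\hat s)\ge n^{\kappa-\theta-2\delta}$ for all these architectures simultaneously. ∎

## Appendix D. Proof of Theorem 3.6

Let $\mathcal P$ be the set of laws $\mu*\mathcal N(0,\sigma^2I_D)$, where $\mu$ is supported in the unit ball and $\sigma$ is a noise level with $\theta\le2$. Put $c_0=m_{t_0}/\sigma_{t_0}$, $b=3c_0^2$ and $M_j(\nu)=\int y^{\otimes j}\mathrm d\nu$. For $K\le\infty$, define
$$\mathsf d_K^2(\nu,\nu')=\sum_{j\le K}\frac{b^j}{j!}\|M_j(\nu)-M_j(\nu')\|^2 .$$

**Lemma D.1.** *(i) If the data law is $\nu\in\mathcal P$, the score generated by $\nu'\in\mathcal P$ has error at most $C\mathsf d_\infty^2(\nu,\nu')$.*

*(ii) Let $Y=x+\sigma\xi$ and $Y'=x'+\sigma\xi'$, where $\|x\|,\|x'\|\le1$, the vectors $\xi,\xi'\sim\gamma$ are independent, and $\sigma$ is as above. Then $\mathbb Ee^{u\langle Y,Y'\rangle}\le Ce^{|u|}$ for $|u|\le b\lambda$.*

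*Proof.* (i) Let $Z,Z'$ be the densities of $X_{t_0}/\sigma_{t_0}$ with respect to $\gamma$. By (18), the error is at most $\|Z-Z'\|_4^2\,\|1/Z'\|_2$. The Hermite component of $Z-Z'$ of degree $j$ has squared norm $c_0^{2j}\|M_j(\nu)-M_j(\nu')\|^2/j!$. So (2) gives $\|Z-Z'\|_4\le\mathsf d_\infty(\nu,\nu')$.

Let $v=c_0^2\sigma^2$, where $\sigma$ is the noise level of $\nu'$. By convexity and Gaussian integration,
$$\|1/Z'\|_2^2\le\sup_{\|x\|\le1}\Big(\frac{(1+v)^3}{1+3v}\Big)^{D/2}\exp\frac{3c_0^2\|x\|^2}{1+3v}\le Ce^{CDv^2}\le C.$$

(ii) Integrating over $\xi'$ gives the upper bound
$$e^{|u|+u^2\sigma^2}\,\mathbb E\exp\{u\sigma\langle\xi,x'\rangle+u^2\sigma^4\|\xi\|^2\}.$$
Both $u^2\sigma^2$ and $Du^2\sigma^4$ are bounded, because $D\ge\lambda^4$. ∎

**Step 1: the upper bound.** Let $K=\lceil(b+1)\lambda/\log\lambda\rceil$. Let $\nu$ be the data law and $\nu_n$ the empirical measure. Choose $\tilde\nu$ to minimize $\mathsf d_K(\cdot,\nu_n)$ over the compact set $\mathcal P$, and let $\tilde s$ be its score. Then $\mathsf d_K(\tilde\nu,\nu)\le2\mathsf d_K(\nu_n,\nu)$.

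For $\eta=1/\log\lambda$,
$$n\,\mathbb E\,\mathsf d^2_K(\nu_n,\nu)\le\sum_{j\le K}\frac{b^j\,\mathbb E\|Y_1\|^{2j}}{j!}\le\eta^{-K}\,\mathbb Ee^{\eta b\|Y_1\|^2}\le\eta^{-K}e^{C\eta\lambda}=n^{o(1)}.$$

For any $\nu'\in\mathcal P$ and independent $Y,Y'\sim\nu'$, we have $\|M_j(\nu')\|^2=\mathbb E\langle Y,Y'\rangle^j$. Lemma D.1(ii) gives
$$\sum_{j>K}\frac{b^j}{j!}\|M_j(\nu')\|^2\le\lambda^{-K}\,\mathbb Ee^{b\lambda\langle Y,Y'\rangle}\le C/n .$$
Thus $\mathbb E\,\mathsf d_\infty^2(\tilde\nu,\nu)\le n^{-1+o(1)}$, and Lemma D.1(i) applies.

**Step 2: the lower bound.** Let $\psi$ be a smooth non-decreasing function equal to 0 on $(-\infty,0.6]$ and to 1 on $[0.8,\infty)$. For small constants $a,c_2>0$, put
$$g_\pm(u)=a\,\psi(u_1\pm c_2n^{-1/2})\,(1,0,\dots,0).$$
The laws of $g_\pm(U)$ differ only in the masses of two atoms, each changed by $2c_2n^{-1/2}$. Their $\chi^2$-divergence is $O(c_2^2/n)$. So the two laws of the whole sample are at total variation distance at most $1/2$. On the other hand, $\|\Sigma_{g_+}-\Sigma_{g_-}\|^2\asymp1/n$. Lemma C.1 and Le Cam's two-point argument finish the proof. ∎

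## Appendix E. Proof of Theorem 3.7

**Step 1: a Hellinger bound.** Choose a deterministic $\bar s\in\mathcal S$ with $\mathcal E(\bar s)\le\inf_{\mathcal S}\mathcal E+1/n$. By (7), with probability at least $1-C/\lambda$,
$$\sum_i\ell_{\bar s}(Y_i)\le\lambda(1+n\mathcal E(\bar s)).$$
Let $s\in\mathcal F_S$ approximate $\hat s$ as in Lemma A.1. Lemma A.2 shows that, with probability at least $1-C/\lambda$,
$$h_s^2\le n^{o(1)}\Big(\inf_{\mathcal S}\mathcal E+\frac{1+\sigma_{\rm data}^2S}n\Big).\tag{20}$$

**Step 2: from $h_s$ to the error.** Work on $\Omega$. Since $s^\circ\in\mathcal S$, (4) and (5) give $\sum_i\ell_s(Y_i)\le Cn\lambda$. Also $\ell_s(Y_i)\ge A_s(Y_i)/2-C\lambda$ by (5). So $\inf_xA_s(x)\le C\lambda$.

Consider any deterministic $s$ of the form (1) with this property. By (6), $\|V\|_{2\lambda}\le C\lambda$. The Burkholder–Davis–Gundy inequality gives $\|\mathcal M\|_{2\lambda}\le C\lambda^{3/2}$. Hence $\|\Psi_s(X_{t_0})\|_{2\lambda}\le M/e$ with $M=C\lambda^2$, and
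$$\mathbb E\,\Psi_s\mathbb 1(\Psi_s>M)\le Me^{-2\lambda}\le1/n.$$
Considering the cases $\phi_s\ge1/2$ and $\phi_s<1/2$ separately, one checks that
$$\Psi_s\le2(1-\phi_s)+4M(1-\phi_s)^2+\Psi_s\mathbb 1(\Psi_s>M).$$
Since $\mathbb E\Psi_s(X_{t_0})=\mathcal E(s)$, (8) gives $\mathcal E(s)\le(1+4M)h_s^2+1/n$. With (20) and Lemma A.1, this proves (i).

**Step 3: reduction to $k$ atoms.** Let $\nu$ be the data law. Draw independent copies $x_1,\dots,x_k$ of $g^*(U)$, and let
$$\nu^{(k)}=\frac1k\sum_i\mathcal N(x_i,\sigma_{\rm data}^2I_D).$$
Its moment tensors are averages of $k$ independent unbiased estimates of those of $\nu$. Lemma D.1(ii), with $x=x'$ and $u=b$, gives $\mathbb E\,\mathsf d_\infty^2(\nu^{(k)},\nu)\le C/k$. By Lemma D.1(i), for some choice of the atoms the score of $\nu^{(k)}$ has error at most $C/k$.

This score equals $\tilde\sigma_t^{-2}(-y+m_t\sum_i\pi_ix_i)$, where
$$\pi_i=\frac{e^{l_i}}{\sum_je^{l_j}},\qquad l_i=\frac{m_t}{\tilde\sigma_t^2}\langle x_i,y\rangle-\frac{m_t^2}{2\tilde\sigma_t^2}\|x_i\|^2 .$$

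**Step 4: the network.** Outside a set of $\mathsf p_t^*$-probability $n^{-2}$, we have $|\langle x_i,y\rangle|\le\lambda$ and $|l_i|\le C_0\lambda$ for all $i$.

We use Lemmas E.6, E.1, E.2 and A.4 of Yakovlev and Puchkin (2025); the middle two are due to Oko et al. (2023). For any fixed $C'$, they approximate the following maps within $n^{-C'}$:

- $t\mapsto m_t^j/\tilde\sigma_t^2$ on $[t_0,T]$, for $j=1,2$;
- the product of two numbers of size $O(\lambda)$;
- $x\mapsto e^{-x}$ on $[0,\infty)$;
- $(x,z)\mapsto x/z$ on the set $|x|\le z$, $n^{-C'}\le z\le1$.

The depth, size and logarithmic weight magnitude of these networks are polylogarithmic in $n$. They amplify input errors by at most a power of $n$.

The first layer computes the $k$ inner products with $2kD$ weights. The blocks above then compute each $\pi_i$ within $n^{-2}$, as the ratio of $k^{-1}e^{l_i-2C_0\lambda}$ to the sum of these quantities. They use $k\log^Cn$ weights. The last layer forms $\sum_i\pi_ix_i$ with $2kD$ weights.

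The resulting architecture has width $k\log^Cn$ and is admissible. Clipping does not increase the error, and it keeps the error bounded on the exceptional set. The approximation therefore adds $O(n^{-2})$ to the squared error, which proves (ii). ∎
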